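# Counting above a Threshold: A Short Proof of the Certified Intersection Size of MultiGuard

Claude

*Autonomous unpublished manuscript*

## Abstract

MultiGuard, due to Jia, Qu, and Gong, smooths a multi-label classifier with Gaussian noise. Its main theorem certifies how many ground truth labels stay in the prediction under any perturbation of bounded $\ell_2$-norm. The published proof uses six lemmas, followed by a nested optimization over the sets of labels that an attacker might remove or insert. In this work, we give a short, self-contained proof of the full theorem. We read one threshold off the certificate and count the labels whose probabilities exceed it after the perturbation. No optimization over sets of labels is needed. The only analytic ingredient is a classical Gaussian inequality, which we prove in a few lines.

## 1 Introduction

A multi-label classifier outputs several labels at once, so an attack can damage part of a prediction and leave the rest intact. A natural robustness guarantee is therefore a lower bound on the number of correct labels that survive. Jia, Qu, and Gong [5] call such a bound a *certified intersection size*, and derive one for their smoothed classifier MultiGuard.

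Their certificate compares two quantities. Each has a term for a single label and *joint terms* for groups of labels. They identify the joint terms as the main technical difficulty, and they show experimentally that these terms strengthen the certificate considerably. To handle them, they extend the Neyman-Pearson lemma to several functions and argue by contraposition. They assume that an attack succeeds, bound the probabilities of the labels it removes and inserts, optimize the bounds over subsets of those labels, and then optimize over the attacker's choice of labels.

**Our work:** We prove the same theorem directly. Suppose the smoothed classifier outputs $k$ labels and the certificate promises that $e$ of them are correct. We take the right-hand side of the certificate as a threshold, and let $H$ be the set of labels whose perturbed probabilities exceed it. Two pigeonhole counts show that $H$ has at least $e$ correct labels and at most $k-e$ incorrect ones. The prediction either contains $H$ or is contained in $H$. In both cases it has at least $e$ correct labels.

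This paper makes two contributions:

- We replace the contraposition and both levels of optimization in [5] by a count of one set.
- We obtain all single-label and joint terms from one inequality for one function, so no multi-function Neyman-Pearson lemma is required.

## 2 Background and Related Work

**Gaussian smoothing of one function:** Cohen et al. [1] derived the tight top-1 certificate for Gaussian smoothing from the Neyman-Pearson lemma [9]. The underlying inequality for translated sets also appears in Kuelbs and Li [6]. Salman et al. [10] and Levine et al. [8] showed that $\mathbf{x}\mapsto\Phi^{-1}(\mathbb{E}\,h(\mathbf{x}+\epsilon))$ is $1/\sigma$-Lipschitz for $[0,1]$-valued $h$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\Phi$ is the standard Gaussian distribution function. Our Lemma 1 is this known inequality for a particular $h$. We prove it by the textbook sign argument behind the Neyman-Pearson lemma [7], and we claim no novelty for that step.

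**Certificates for several labels:** Levine et al. [8] certified the top-$K$ overlap of smoothed saliency maps by comparing two individual ranked scores. This corresponds to the single-label terms below and does not give the joint terms. Jia et al. [2] certified that one label stays in the top $k$, using the average probability of a group of competing labels. MultiGuard [5] averages over both correct and incorrect labels, and normalizes by the number of labels that the base classifier outputs. We take the averaging and the normalization from these two papers.

**Later work:** PORE [4] derives a certified intersection size for recommender systems, again by contraposition and a multi-function Neyman-Pearson lemma. Jiang et al. [3] apply the MultiGuard certificate to image watermarks. We know of no published proof of the full certificate that is simpler than the one in [5].

## 3 Our Derivation

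### 3.1 Setting up MultiGuard

**Base and smoothed classifiers:** The labels are $1,\dots,c$. We fix $\sigma>0$ and $k,k'\in\{1,\dots,c\}$. The base classifier is any measurable map $f_{k'}$ from $\mathbb{R}^D$ to sets of $k'$ labels. For an input $\mathbf{x}$, a perturbation $\delta$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$, we write

$$
\mathbf{X}=\mathbf{x}+\epsilon,\qquad \mathbf{Y}=\mathbf{x}+\delta+\epsilon,\qquad p_i=\Pr(i\in f_{k'}(\mathbf{X})),\qquad p_i^*=\Pr(i\in f_{k'}(\mathbf{Y})).
$$

The smoothed prediction $g_k(\mathbf{x}+\delta)$ consists of $k$ labels with the largest $p_i^*$. Ties may be broken in any way.

**Shift functions:** For a perturbation size $R\ge0$, we define

$$
T_-(q)=\Phi\Big(\Phi^{-1}(q)-\frac R\sigma\Big),\qquad T_+(q)=\Phi\Big(\Phi^{-1}(q)+\frac R\sigma\Big)\qquad(0<q<1).
$$

We set both functions to $0$ for $q\le0$ and to $1$ for $q\ge1$. Both are nondecreasing.

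### 3.2 Counting the Certified Labels

**Overview of the argument:** Constraint (1) below says that some term on its left exceeds some term $\tau$ on its right. We keep these two terms, whose group sizes are $u$ and $v$, and discard the others. The left term shows that any $u$ of the first $e+u-1$ ground truth labels include one with $p_i^*>\tau$. The right term shows that any $v$ incorrect labels beyond the first $k-e+1-v$ include one with $p_i^*\le\tau$. These two facts give the two counts. The result is Theorem 1 of [5]:

**Theorem 1 (Certified Intersection Size).** *Let $L(\mathbf{x})=\{a_1,\dots,a_d\}$ be the ground truth labels of $\mathbf{x}$, and let $b_1,\dots,b_{c-d}$ be the remaining labels. Let $\underline p_{a_l}\le p_{a_l}$ and $\overline p_{b_l}\ge p_{b_l}$ be bounds on their probabilities, indexed so that*

$$
\underline p_{a_1}\ge\dots\ge\underline p_{a_d},\qquad \overline p_{b_1}\ge\dots\ge\overline p_{b_{c-d}}.
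$$

*Let $e$ be the largest $e'\in\{1,\dots,\min\{d,k\}\}$ that satisfies*

$$
\max\Big\{T_-(\underline p_{a_{e'}}),\ \max_{1\le u\le d-e'+1}\frac{k'}{u}\,T_-\Big(\frac{\underline p_{A_u}}{k'}\Big)\Big\}
>
\min\Big\{T_+(\overline p_{b_s}),\ \min_{1\le v\le s}\frac{k'}{v}\,T_+\Big(\frac{\overline p_{B_v}}{k'}\Big)\Big\},
\tag{1}
$$

*where*

$$
s=k-e'+1,\qquad \underline p_{A_u}=\sum_{l=e'}^{e'+u-1}\underline p_{a_l},\qquad \overline p_{B_v}=\sum_{l=s-v+1}^{s}\overline p_{b_l}.
$$

*Let $e=0$ if there is no such $e'$. Then*

$$
|L(\mathbf{x})\cap g_k(\mathbf{x}+\delta)|\ge e\qquad\text{whenever }\|\delta\|_2\le R.
$$

*Proof.* The complete proof is in Appendix A. ∎

We add four remarks on the scope of the proof:

- If $s>c-d$, the label $b_s$ does not exist. It is harmless to count such an $e'$ as satisfying (1), since any $k$ labels then include at least $k-(c-d)\ge e'$ ground truth labels.
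- The requirement $\overline p_{B_v}\le k'$ in [5] keeps the argument of $\Phi^{-1}$ in range. Our definition of $T_+$ makes it unnecessary.
- The algorithm in [5] replaces $\overline p_{B_v}$ by $\min\{\overline p_{B_v},\,k'-\sum_{i\in L(\mathbf{x})}\underline p_i\}$. Our proof covers this version too. It uses $\overline p_{B_v}$ only to bound $\sum_{j\in S}p_j$ for sets $S$ disjoint from $L(\mathbf{x})$, and the smaller number is also such a bound because $\sum_{i=1}^c p_i=k'$.
- Gaussian noise enters only through Lemma 1. The counting applies unchanged to any noise and threat model for which that lemma holds with some nondecreasing $T_-$ and $T_+$.

## 4 Comparison with Existing Proofs

**Comparing with the original proof:** The table lists what each proof uses.

| | Appendix A of [5] | Our Appendix A |
|---|---|---|
| Lemmas | Six, two of them quoted from [1] | One, proved in full |
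| Neyman-Pearson arguments | Single-function and multi-function versions | One pointwise inequality |
| Half-spaces | Four families in the main argument | One, inside the lemma |
| Terms of (1) | All carried through the proof | Two, fixed at the start |
| Combinatorial step | Optimization over removed and inserted labels, and over their subsets | Two counts of one set |

**Effect of the threshold:** One could shorten [5] using only known tools, by substituting the Lipschitz property of [8, 10] for its six lemmas. The main argument, with its two levels of optimization, would remain. Fixing the threshold first is what removes it. All subsets of a given size in a fixed list then obey the same inequality. We therefore never have to name the labels that the attacker moves, sort them, or determine the worst choice of them.

## 5 Conclusion

The full MultiGuard certificate follows from one classical Gaussian inequality and a count of the labels above one threshold. The joint terms take no more work than the single-label terms. We have not addressed whether the certificate is tight, and the counting formulation may be a convenient starting point for that question.

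## A Proof of Theorem 1

Fix $\delta$ with $\|\delta\|_2\le R$. For a set $S$ of labels, write $p(S)=\sum_{i\in S}p_i$ and $p^*(S)=\sum_{i\in S}p_i^*$.

**Lemma 1.** *If $S$ is nonempty and $m\ge\min\{|S|,k'\}$, then*

$$
m\,T_-\Big(\frac{p(S)}m\Big)\le p^*(S)\le m\,T_+\Big(\frac{p(S)}m\Big).
$$

*Proof.* The function $h(\mathbf{w})=|S\cap f_{k'}(\mathbf{w})|/m$ takes values in $[0,1]$. Put $q=\mathbb{E}\,h(\mathbf{X})=p(S)/m$ and $q^*=\mathbb{E}\,h(\mathbf{Y})=p^*(S)/m$. If either number is $0$ or $1$, then $h$ equals that constant almost everywhere, and the claim holds with equality.

Otherwise, write $\delta=\sigma r\theta$ with $\|\theta\|_2=1$ and $0\le r\le R/\sigma$, and put $z(\mathbf{w})=\theta^T(\mathbf{w}-\mathbf{x})/\sigma$. Then $z(\mathbf{X})\sim\mathcal N(0,1)$ and $z(\mathbf{Y})\sim\mathcal N(r,1)$, and the density of $\mathbf{Y}$ is $\exp(rz-r^2/2)$ times that of $\mathbf{X}$.

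Let $t=\Phi^{-1}(q)$ and $\Delta=h-\mathbb{I}(z\le t)$, so that $\mathbb{E}\,\Delta(\mathbf{X})=0$. We have $\Delta\le0$ where $z\le t$ and $\Delta\ge0$ where $z>t$. Hence $\Delta\exp(rz)\ge\Delta\exp(rt)$ everywhere, and

$$
q^*-\Phi(t-r)=\mathbb{E}\,\Delta(\mathbf{Y})=\mathbb{E}\big[\Delta(\mathbf{X})\exp(rz(\mathbf{X})-r^2/2)\big]\ge\exp(rt-r^2/2)\,\mathbb{E}\,\Delta(\mathbf{X})=0.
$$

Thus $\Phi^{-1}(q)-\Phi^{-1}(q^*)\le r\le R/\sigma$. Exchanging the roles of $\mathbf{x}$ and $\mathbf{x}+\delta$ gives $|\Phi^{-1}(q)-\Phi^{-1}(q^*)|\le R/\sigma$, which is the claim. ∎

*Proof of Theorem 1.* Write $L=L(\mathbf{x})$, $G=g_k(\mathbf{x}+\delta)$, and $s=k-e+1$. The claim is trivial if $e=0$ or $s>c-d$, so assume that $e\ge1$ and $s\le c-d$.

**Choosing the threshold:** On each side of (1), the first term is the joint term of group size $1$ with $k'$ replaced by $1$. So (1), with $e'=e$, provides $u\le d-e+1$, $v\le s$, $m\ge\min\{u,k'\}$, and $m'\ge\min\{v,k'\}$ such that

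$$
\frac mu\,T_-\Big(\frac{\underline p_{A_u}}m\Big)>\frac{m'}v\,T_+\Big(\frac{\overline p_{B_v}}{m'}\Big)=:\tau.
$$

Let $H=\{i: p_i^*>\tau\}$.

**Counting the ground truth labels in $H$:** Let $S$ consist of any $u$ of the labels $a_1,\dots,a_{e+u-1}$. The $u$ smallest lower bounds in this list sum to $\underline p_{A_u}$, so $p(S)\ge\underline p_{A_u}$. Lemma 1 gives $p^*(S)>u\tau$, so $S$ meets $H$. Therefore $H$ misses at most $u-1$ labels of the list, and

$$
|H\cap L|\ge e.\tag{2}
$$

**Counting the other labels in $H$:** Let $S$ consist of any $v$ of the labels $b_{s-v+1},\dots,b_{c-d}$. The $v$ largest upper bounds in this list sum to $\overline p_{B_v}$, so $p(S)\le\overline p_{B_v}$. Lemma 1 gives $p^*(S)\le v\tau$, so $S\not\subseteq H$. Therefore $H$ contains at most $v-1$ labels of the list. Allowing for $b_1,\dots,b_{s-v}$, we get

$$
|H\setminus L|\le(v-1)+(s-v)=k-e.\tag{3}
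$$

**Comparing $H$ with the prediction:** If $G\subseteq H$, then by (3) at most $k-e$ of the $k$ labels of $G$ lie outside $L$. Otherwise $G$ contains a label with $p_i^*\le\tau$. It then contains every label with a larger perturbed probability, so $H\subseteq G$ and (2) applies. In both cases, $|G\cap L|\ge e$. ∎
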